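# Reverse p-Median Problem on Planar Graphs: Approximating the Improvement within the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the reverse $p$-median problem a budget is spent on shortening edges so that the total weighted distance to $p$ given facilities drops as far as possible. We show that on planar graphs with integer lengths and reduction bounds, a $(1-\varepsilon)$-fraction of the best possible drop can be achieved without exceeding the budget. The algorithm is deterministic. For $n$ vertices and lengths at most $L$ it takes time $2^{\mathcal O(\varepsilon^{-3}\log^9(nL))}$ times a polynomial in the input size, which is quasi-polynomial if $L$ is polynomially bounded. The number of facilities and the nonnegative vertex weights are arbitrary. The costs may be linear or, for integral reductions, any nondecreasing functions. Under standard complexity assumptions the result fails for general graphs and for unrestricted lengths. We also obtain a quasi-polynomial approximation scheme for finding a rooted arborescence of maximum prize within a budget in a planar digraph.

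**Keywords:** Reverse optimization, median problems, network upgrading, planar graphs, approximation schemes.

## 1 Introduction

Facilities are rarely moved once they are built, but the roads leading to them can be improved. The reverse $p$-median problem asks how a given budget should be spent on the edges of a network so that the clients come as close as possible to $p$ existing facilities.

Fast exact algorithms are known for very sparse networks. Berman, Ingco and Odoni [3] treated one facility on a tree. Burkard, Gassner and Hatzl solved the problem for one facility on a cycle [5], and for two facilities on a tree or one facility on a graph with a single cycle [6]. They also proved that on general graphs the objective value admits no constant approximation ratio unless $\mathcal P=\mathcal{NP}$ [5]. In [6] they asked about other graph classes, other cost functions, and models in which vertex weights may be changed as well.

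This paper treats planar graphs, the usual model of road networks, with any number of facilities. The objective value remains inapproximable there. We therefore measure a solution by its *improvement*, the amount by which it lowers the objective value. For polynomially bounded integer lengths and bounds, and for the cost models of Section 2, we achieve a $(1-\varepsilon)$-fraction of the optimal improvement in quasi-polynomial time. Neither the budget nor the lengths are relaxed.

The closest earlier result is the quasi-polynomial algorithm of Ghuge and Nagarajan [12] for submodular tree orienteering. Applied to a time-expanded network, it approximates the improvement within a factor $\mathcal O(\log n/\log\log n)$ for polynomially bounded data. We know of no better earlier ratio for planar graphs.

Most related work approximates the cost instead. In general graphs, logarithmic ratios for problems with separate costs and lengths are due to Meyerson, Munagala and Plotkin [19] and to Gholami and Hajiaghayi [11]. In planar graphs, Friggstad and Mousavi [9] obtained a logarithmic ratio for directed Steiner trees. Hershkowitz and Huang [15] obtained the ratio $\mathcal O(\log^{1+\varepsilon}n)$ for length-constrained trees when the length bound is relaxed by $1+\varepsilon$; see also [7], [16]. Le [18] gave approximation schemes for the $k$-MST problem and related undirected problems with a single edge function. A guarantee on the cost does not carry over to a fixed budget. A new route is useless until it undercuts the old one, so the whole improvement may depend on the last unit of money.

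Several known ideas enter our proof. Recursion on separators built from a sample of the optimum goes back to Adamaszek and Wiese [1] and Har-Peled [14], and in planar graphs to Pilipczuk, van Leeuwen and Wiese [21]. Giving up a little prize to recover money is familiar from orienteering [4], [8]. Lemma 3.3 uses linear combinations of cost and length, as in [15], [19]. The colouring in Lemma 3.2 is a discrete form of an argument of Papasoglu [20], cf. [2]. Lemma 3.4 is a variant of the existence of approximately stable committees (Jiang, Munagala and Wang [17]). The main new step is Proposition 3.6, which splits a solution into independent parts at no additional cost and with exact distances.

Section 2 states the problem, shows the limits of approximability and transforms the problem to a budgeted arrival problem. Section 3 proves the splitting result. Section 4 derives the algorithm.

## 2 Problem Formulation

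We are given a connected graph $G=(V,E)$ with $n\ge4$ vertices, weights $w_v\ge0$, a set of $p\ge1$ facilities and a budget $B\ge0$. Every edge $e$ has an integer length $0\le l_e\le L$, where $L\ge1$, an integer bound $0\le u_e\le l_e$, and a nondecreasing cost function $f_e$ with $f_e(0)=0$. Let $d_x(v)$ be the distance from $v$ to its closest facility with respect to the lengths $l_e-x_e$. The reverse $p$-median problem is

$$
\begin{aligned}
\min\quad&\Phi(x)=\sum_{v\in V}w_v\,d_x(v)\\
\text{s.t.}\quad&\sum_{e\in E}f_e(x_e)\le B,\\
&0\le x_e\le u_e\qquad\forall e\in E .
\end{aligned}
$$

The improvement of $x$ is $\Delta(x)=\Phi(0)-\Phi(x)$, and $\Delta^*$ denotes its maximum. Two models are considered.

- **(I)** The reductions $x_e$ are integers and the $f_e$ are arbitrary. This covers fixed charges and discrete upgrade levels.
- **(R)** The reductions are real and each $f_e$ is affine on every interval $[i,i+1]$ with integer $i$. This covers all linear costs, in particular the *unit cost model* $f_e(x_e)=x_e$.

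All data are rational, and the $f_e$ can be evaluated in polynomial time.

### 2.1 Limits of Approximability

The following simple reductions explain the form of our result.

**Proposition 2.1.** *Consider the unit cost model with one facility.*

1. *On planar graphs with unit lengths it is $\mathcal{NP}$-hard to decide whether the minimum of $\Phi$ is zero.*
2. *On planar graphs with lengths encoded in binary it is $\mathcal{NP}$-hard to decide whether $\Delta^*>0$.*
3. *Let $0<\gamma<1$ be fixed. On general graphs with lengths in $\{1,2\}$, no quasi-polynomial algorithm guarantees $\Delta(x)\ge\Delta^*/\log^{1-\gamma}n$, unless $\mathcal{NP}$ has quasi-polynomial Las Vegas algorithms.*

*Proof.* 1. The unweighted planar Steiner tree problem is $\mathcal{NP}$-hard [10]. Put the facility at a terminal, give weight 1 to the terminals only, and let $u_e=l_e=1$. Then $\Phi=0$ is attainable if and only if some Steiner tree has at most $B$ edges.

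2. Let $a_1,\dots,a_q$ be a PARTITION instance with sum $2S$. Join $v_{i-1}$ to $v_i$ by an irreducible edge of length $a_i$ and by a path of two fully reducible edges of length $a_i$ each. Add an irreducible edge $v_0v_q$ of length $S+1$. The facility is $v_0$, only $v_q$ has positive weight, and $B=2S$. Initially $v_q$ has distance $S+1$. The route which takes the reducible paths for $i\in I$ can be shortened to exactly $S+|S-\sum_{i\in I}a_i|$. Hence $\Delta^*>0$ if and only if a partition exists.

3. Under the stated assumption, the rooted group Steiner problem on trees of input size $N$ has no quasi-polynomial $\log^{2-\gamma'}N$-approximation for any fixed $\gamma'>0$ [13]. After guessing the optimum, rounding and subdividing, we may assume unit edge costs at the loss of a constant factor. We may also assume that no group contains the root.

Make the root the facility and let $u_e=l_e=1$ on the tree, whose vertices get weight 0. For each group add a vertex of weight 1. Join it by irreducible edges of length 1 to the members of the group, and of length 2 to the root. For integral $x$, $\Delta(x)$ counts the groups joined to the root by fully reduced edges. For integer $B$, a real $x$ can be made integral without loss by solving the continuous knapsack problem on its shortest path tree. Applying the supposed algorithm repeatedly to the uncovered groups therefore gives the ratio $\mathcal O(\log^{2-\gamma}N)$. □

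### 2.2 Transformation to a Budgeted Arrival Problem

An instance of the *budgeted arrival problem*, BAP for short, consists of:

- a digraph $(V,A)$, possibly with parallel arcs, with costs $c_a\ge0$ and positive integer lengths $l_a$;
- an integer $\Lambda$ which is at least the length of every simple path;
- a set $\Sigma$ of *sources* $(u,\tau)\in V\times\{0,\dots,\Lambda\}$;
- a set $U\subseteq V$ of *clients* with nonincreasing prize functions $g_v\ge0$, where $g_v(\tau)=0$ for $\tau>\Lambda$;
- a budget $B$.

For $F\subseteq A$, the *arrival time* $d_F(v)$ is the minimum of $\tau+l(P)$ over all sources $(u,\tau)$ and all directed $(u,v)$-paths $P$ in $F$. The task is to maximize the prize
$$\pi(F)=\sum_{v\in U}g_v(d_F(v))$$
subject to $c(F)\le B$.

**Lemma 2.2.** *Let $G$ be planar. In models (I) and (R), a feasible $x$ with $\Delta(x)\ge(1-2\varepsilon)\Delta^*$ can be obtained from $(1-\varepsilon)$-approximate solutions of planar BAP instances with $n$ vertices and $\Lambda=2n^2(L+1)$. The number of these instances is polynomial in the input size and $1/\varepsilon$.*

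*Proof.* Consider model (I). For each edge $e$ and each $j=0,\dots,u_e$, introduce two opposite arcs of cost $f_e(j)$ and length $n(l_e-j)+1$. The facilities are sources with time 0. Every vertex is a client with

$$g_v(\tau)=w_v\max\{0,\ d_0(v)-\lfloor\tau/n\rfloor\}.\tag{1}$$

A simple path has fewer than $n$ arcs, so $\lfloor\tau/n\rfloor$ recovers its reduced length. Thus a shortest path forest for $x$ gives a set $F$ of no greater cost with $\pi(F)\ge\Delta(x)$. Conversely, given $F$, let $x_e$ be the largest $j$ among the arcs of $e$ in $F$, or 0 if there is none. Then $x$ costs at most $c(F)$ and $\Delta(x)\ge\pi(F)$.

In model (R), fix an optimal solution, its shortest path forest and an integral unit box containing the solution. Optimizing over this box for this forest is a continuous knapsack problem. Hence some optimal solution has at most one fractional component $x_{e_0}=i+\varphi$, where $0<\varphi<1$ has polynomial encoding length. If there is none, the construction above applies.

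Otherwise keep the other components fixed. Every distance has the form $\min\{\alpha,\beta-\varphi\}$ with $\alpha,\beta\in\mathbb Z\cup\{\infty\}$. So $\Delta$ is affine and nonnegative for $\varphi\in[0,1]$. Rounding $\varphi$ down to a power $\varphi'$ of $1-\varepsilon$ thus preserves a $(1-\varepsilon)$-fraction of $\Delta^*$.

Enumerate $e_0$, $i$ and $\varphi'$; we count $L$ as part of the input size here. Pay $f_{e_0}(i+\varphi')$ in advance, give $e_0$ the fixed length $l_{e_0}-i-\frac12$, and double all lengths. A simple path uses $e_0$ at most once. Its true length is therefore the increasing function $\psi$ of its new length given by $\psi(2j)=j$ and $\psi(2j-1)=j-\varphi'$. Now use the first construction with $\psi(\lfloor\tau/n\rfloor)$ in (1), where $d_0(v)$ is still the original distance. □

## 3 Structural investigations

From now on the digraph is planar and the costs are scaled to integers. We let $G$ be a plane triangulation on $V$ which contains the underlying graph, and we fix a spanning tree of $G$.

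For the recursion we drop the budget and allow *deadlines* $(u,\tau)\in V\times\{0,\dots,\Lambda\}$. An *instance* is specified by its costs, sources, clients and deadlines. An arc set $F$ is *feasible* if $d_F(u)\le\tau$ for every deadline $(u,\tau)$. Given $0<\eta<1$, put

$$t=\lceil\ln(8n^4(\Lambda+1)^2)\rceil,\qquad k=\lceil11000\,t^2/\eta\rceil^2,\qquad m=\lceil12k/\eta\rceil.\tag{2}$$

**Definition 3.1.** For all $u,v\in V$ and $\ell\in\{0,\dots,\Lambda\}$, fix one cheapest simple directed $(u,v)$-path of length at most $\ell$, if there is one. These paths are called *canonical*. A *segment* is one of the following.

- A subpath of a canonical path, together with a starting time in $\{0,\dots,2\Lambda\}$. Its *time* at a vertex is the starting time plus the length travelled.
- A path of the fixed spanning tree. Its time is $\infty$ at every vertex.

The canonical paths can be computed by dynamic programming over $\ell$. Every directed walk can be replaced by a canonical path with the same ends, no greater cost and no greater length. There are fewer than $e^t$ segments.

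### 3.1 Three Auxiliary Lemmas

The first lemma is the only place where planarity is used. The sets $Q_v$ in it may cross each other arbitrarily.

**Lemma 3.2.** *Let $\rho$ be a positive integer and $H\subseteq V$ with $|H|\le\rho^2$. For every $v\in V$ let $Q_v$ be a connected vertex set of $G$ which contains $v$ and meets $H$. Then for every $U\subseteq V$ there is a union $Y$ of at most $20\rho+5$ sets $Q_v$ such that each component of $G-Y$ contains at most $|U|/2$ vertices of $U$.*

*Proof.* Choose $h(v)\in Q_v\cap H$. Let $\Gamma$ be the graph on $H$ with an edge $h(u)h(v)$ for every edge $uv$ of $G$. The ends of such an edge lie in the connected set $Q_u\cup Q_v$.

Colour $H$ red and blue so that every blue component lies in a ball of $\Gamma$ of radius $2\rho$, using as few red vertices as possible. We claim that the red component of a vertex $y$ lies within distance $\rho$ of $y$. Otherwise there are at least $\rho+1$ red vertices within this distance. For some $r\in\{\rho+1,\dots,2\rho\}$, at most $\rho$ vertices have distance exactly $r$ from $y$. Colouring these red and all closer vertices blue gives an admissible colouring with fewer red vertices. This proves the claim.

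Give each $v\in V$ the colour of $h(v)$. For a monochromatic component $K$ of $G$, the set $h(K)$ lies within distance $2\rho$ of some $r_K\in H$. Hence each $v\in K$ is joined to $r_K$ by a path $P_v$ of $G$ which is covered by $4\rho+1$ of the given sets. For each pair of adjacent components $K,K'$, fix one edge $u_0v_0$ between them and put $P_{KK'}=P_{u_0}+u_0v_0+P_{v_0}$. All sums of edge sets and of face sets are taken modulo 2.

For an edge $e=uv$ let $Z_e=P_u+e+P_v$, and add $P_{KK'}$ if $u$ and $v$ lie in different components $K,K'$. All degrees in $Z_e$ are even, so $Z_e$ is the boundary of exactly two complementary sets of faces. The vertices of a face $f=uvw$ lie in at most two components. Therefore

$$Z_{uv}+Z_{vw}+Z_{wu}=\partial f.\tag{3}$$

At most five paths $P_y$ occur in (3). They are covered by a union $Y_f$ of at most $20\rho+5$ of the given sets.

Suppose that for every $f$ some component $C_f$ of $G-Y_f$ contains more than half of $U$. Let $e$ be an edge of $f$. Since $C_f$ is connected and avoids the vertices of $Z_e$, all faces incident with $C_f$ belong to the same one of the two face sets bounded by $Z_e$. Let $R_e$ be the other set. The second face $f'$ at $e$ gives the same $R_e$, because $C_f$ and $C_{f'}$ intersect.

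By (3), the set $R_{uv}+R_{vw}+R_{wu}$ is $\{f\}$ or its complement. It contains no face incident with $C_f$, and $f$ is not such a face. Hence it is $\{f\}$. Summing over all $f$ thus gives the set of all faces. But every $R_e$ occurs twice in this sum, so the sum is empty, a contradiction. □

The second lemma joins a vertex to a starting point by a few segments which are nowhere later than prescribed times. Suppose that a set $W\subseteq V$ and a set of *anchors* are given, and that all these vertices carry times $\delta(\cdot)\in\{0,\dots,\Lambda\}$. A *route* is a directed walk which leaves an anchor $a$ at time $\delta(a)$.

**Lemma 3.3.** *Let $\kappa>0$, and suppose that every $y\in W$ is reached at time $\delta(y)$ by a route of cost at most $\kappa$. Then for every $y\in W$ there are at most $2t$ segments and at most $2t$ canonical routes, each of cost at most $4\kappa$, such that:*

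1. *the vertices of the segments form a connected set of $G$ which contains $y$ and an anchor;*
2. *each segment has time at most $\delta(z)$ at each of its vertices $z\in W$;*
3. *using the arcs and the anchors of these routes, each vertex of each segment is reached no later than the time of the segment.*

*Proof.* For $z\in W$ let $\lambda(z)\le\delta(z)$ be the earliest time at which a route of cost at most $4\kappa$ reaches $z$. We show by induction on $i\ge0$ that $2(i+1)$ segments and routes suffice if $\delta(y)-\lambda(y)<2^i$. This proves the lemma, since $2^{t-1}>\Lambda$.

Write $\tau_R(z)$ for the time of a route $R$ at $z$. Among the routes to $y$ of cost at most $4\kappa$, choose $R$ to minimize
$$\tau_R(y)+2^{i-1}c(R)/\kappa .$$
We may take $R$ to be canonical. The minimum is at most $\delta(y)+2^{i-1}$, and $\tau_R(y)\ge\lambda(y)>\delta(y)-2^i$. Hence $c(R)<3\kappa$.

Let $z\in W$ lie on $R$. The assumed route to $z$, followed by the rest of $R$, costs at most $4\kappa$. Comparing it with $R$ gives

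$$\tau_R(z)\le\delta(z)+2^{i-1}.\tag{4}$$

Call such a vertex $z$ *late* if $\tau_R(z)>\delta(z)$. If no vertex is late, then $R$ alone serves as segment and route. By (4) and integrality, this is the case for $i=0$.

Otherwise select $R$ as a route, and let $x$ be the first late vertex with $\delta(x)-\lambda(x)\ge2^{i-1}$. If $x$ exists, also select a canonical route of cost at most $4\kappa$ which reaches $x$ at time $\lambda(x)$. Take the part of $R$ from $x$ to $y$ as a segment with starting time $\lambda(x)$. It is at least $2^{i-1}$ ahead of $R$, so it has property 2 by (4).

Let $R'$ be the part of $R$ strictly before $x$, or all of $R$ if $x$ does not exist. If $R'$ has no late vertex, take it as a segment with the times of $R$. Otherwise let $z$ be its last late vertex, and take only the part strictly after $z$, if it is nonempty. Since $\delta(z)-\lambda(z)<2^{i-1}$, the induction hypothesis joins $z$ to an anchor. □

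The third lemma will be applied to expensive paths, of which only one per group can be paid for.

**Lemma 3.4.** *Let at most $n$ options be partitioned into groups. Let at most $n$ voters $v$ have weights $\omega_v\ge0$ with sum $\Omega$, and let $v$ give each option $y$ a rank $r_v(y)\ge0$. Put $r_v(M)=\max_{y\in M}r_v(y)$ and $r_v(\emptyset)=0$. Then there are a set $M$ of at most $2k$ options from distinct groups and fewer than $k$ exceptional groups such that*

$$\sum_{v:\ r_v(y)>r_v(M)}\omega_v\le 3t\Omega/k$$

*holds for every option $y$ outside the exceptional groups.*

*Proof.* Let $\mathcal K$ be the polytope of nonnegative vectors $\xi$ on the options with sum at most 1 in each group and at most $k$ in total. Put

$$N_v(y)=\{y':r_v(y')\ge r_v(y)\},\qquad\phi_y(\xi)=\sum_v\omega_v\,e^{-\xi(N_v(y))/t}.$$

Ordering the options by decreasing rank shows that for every voter
$$\sum_y\xi_y\,e^{-\xi(N_v(y))/t}\le\int_0^\infty e^{-s/t}\,ds=t .$$
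Hence $\langle\phi(\xi),\xi\rangle\le t\Omega$.

By Brouwer's theorem, the map sending $\xi$ to the point of $\mathcal K$ nearest to $\xi+\phi(\xi)$ has a fixed point $\xi$. It satisfies $\langle\phi(\xi),\xi'\rangle\le\langle\phi(\xi),\xi\rangle\le t\Omega$ for all $\xi'\in\mathcal K$. Call a group exceptional if it contains an option with $\phi_y(\xi)>t\Omega/k$. If there were $k$ such groups, one such option from each would violate this inequality. For any option $y$ outside these groups, the voters with $\xi(N_v(y))\le t$ have weight at most $e\,\phi_y(\xi)\le3t\Omega/k$.

Now let each group independently put at most one option into $M$, choosing $y$ with probability $\xi_y$. A set $N_v(y)$ with $\xi(N_v(y))>t$ is missed with probability at most $e^{-t}<1/(2n^2)$. Moreover, $|M|>2k$ has probability at most $1/2$. So some $M$ with $|M|\le2k$ meets all these sets, and it has the required property. □

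### 3.2 Splitting an Instance

**Definition 3.5.** A *split* of an instance $I$ consists of

- a set $A_0$ of *prepaid* arcs, which is a union of at most $5m$ canonical paths;
- a set $Y$, which is the union of the vertex sets of at most $5m$ segments;
- at most $5m$ new sources;
- at most $5m$ new deadlines, each declared *local* or *central*.

Local deadlines lie outside $Y$. Each component of $G-Y$ must contain at most $m$ local deadlines and at most $|U|/2$ clients.

A split defines the following *subinstances* $I_j$:

- one for each component of $G-Y$, with its clients and local deadlines;
- one for each client in $Y$, with this client and no deadline;
- a central one, with the central deadlines and no client.

All of them use the whole digraph and both the old and the new sources. Their cost function $c'$ is zero on $A_0$ and equal to $c$ elsewhere. The prize in $I_j$ is denoted by $\pi_j$.

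**Proposition 3.6.** *Let $I$ have at most $m$ deadlines and let $F$ be feasible for $I$. Then there is a split with the following properties.*

(a) *If $F_j'$ is feasible for $I_j$ for every $j$, then $F'=A_0\cup\bigcup_jF_j'$ is feasible for $I$ and $\pi(F')\ge\sum_j\pi_j(F_j')$.*

(b) *There are feasible sets $F_j$ for the $I_j$ with*
$$c(A_0)+\sum_jc'(F_j)\le c(F)\qquad\text{and}\qquad\sum_j\pi_j(F_j)\ge(1-\eta)\,\pi(F).$$

The proof cuts $F$ into pieces of small prize and gives up a few of them to save money. It then builds a separator from cheap and expensive paths. The cheap paths are paid for from the savings and take over the clients whose paths cross them. The expensive paths cannot be paid for, and Lemma 3.4 ensures that few clients are harmed by them.

*Proof.* **Step 1: Pieces.** Let $\delta=d_F$. We define a directed forest $T$ on the vertices with $\delta(v)\le\Lambda$. A vertex $v$ is a root if $(v,\delta(v))$ is a source. Every other vertex gets a parent arc $a=(u,v)\in F$ with $\delta(u)+l_a=\delta(v)$. The prize of $v$ is $g_v(\delta(v))$ if $v$ is a client and 0 otherwise. Put $\Pi=\pi(F)$.

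Process $T$ from the leaves upwards. Mark $v$ if the total prize of $v$ and of the descendants reachable from it without entering a marked vertex exceeds $\Pi/m$. Fewer than $m$ vertices are marked. Add the vertices with deadlines, close the set under lowest common ancestors, and add the roots. The resulting vertices are called *boundary vertices*. At most $4m$ of them are not roots.

A *piece* is a component $X$ of $T$ after removing the boundary vertices. Its prize is at most $\Pi/m$. Its *top* is the parent of its highest vertex. By the closure property, at most one boundary vertex has its parent in $X$. If there is one, it is the *bottom* of $X$, and the path from top to bottom is the *spine*. The arcs of $X$ are the arcs of $T$ with an end in $X$, and $c(X)$ is their cost.

Below we *delete* arcs of $T$ and *buy* canonical paths. The symbols $T$, $\delta$ and $c(X)$ always refer to the original forest.

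**Step 2: Savings.** Let $X$ have bottom $b$. A *bypass* of $X$ is a directed path $P$ to $b$ from a vertex $z\in V(T)\setminus X$, $z\ne b$, with $\delta(z)+l(P)\le\delta(b)$. The spine is a bypass. Fix a cheapest bypass, which we may take to be canonical. The *saving* of $X$ is $c(X)$ minus the cost of this bypass. If the bypass starts in a piece, that piece is the *helper* of $X$. The saving of a piece without bottom is $c(X)$.

Let $J$ consist of the $k$ pieces with the largest savings, and let $\theta$ be the smallest of these savings. If there are fewer than $k$ pieces, let $J$ contain all of them and put $\theta=0$. Every piece outside $J$ has saving at most $\theta$.

Each piece has at most one helper, so the helper relation on $J$ forms a 3-colourable graph. Choose an independent set $J'\subseteq J$ with $|J'|\ge|J|/3$. Delete the arcs of the pieces in $J'$ and buy their fixed bypasses. This saves at least

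$$k\theta/3.\tag{5}$$

The pieces in $J$ and the helpers of the pieces in $J'$ are *set aside*. These are at most $2k$ pieces.

**Step 3: Deep vertices.** Let $X$ be a piece which is not set aside. A spine vertex $y\in X$ is *deep* if the spine from the top to $y$ costs more than $\theta$. Its *continuation* $S_y$ is a canonical replacement of the spine from $y$ to the bottom $b$. We need two facts.

(i) *Every vertex of $X$ is reached from the top or from a deep vertex of $X$ by a path of $T$ of cost at most $2\theta$.*

Indeed, the arcs of $X$ off the spine cost at most the saving of $X$, hence at most $\theta$. The last spine vertex on the way to the given vertex is either deep or within cost $\theta$ of the top.

(ii) *If $z\in V(T)\setminus X$ lies on $S_y$, then $S_y$, started at time $\delta(y)$, reaches $z$ no later than $\delta(z)$.*

Otherwise $z\neq b$, and the part of $S_y$ from $z$ to $b$ is a bypass. It costs no more than the spine from $y$ to $b$. As $y$ is deep, the saving of $X$ would exceed $\theta$.

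**Step 4: Buying continuations.** We apply Lemma 3.4. The options are the deep vertices, grouped by pieces. The voters are the vertices of all pieces. The weight of a voter is its prize, except that the parent of a bottom receives in addition the prize of its whole piece. Thus $\Omega\le2\Pi$.

The *stem* of a voter $v$ is the path of $T$ from the highest vertex of its piece to $v$, with vertices numbered $1,2,\dots$. Let $r_v(y)$ be the number of the last stem vertex on $S_y$. Put $r_v(y)=0$ if there is none, or if $y$ and $v$ lie in the same piece.

Let $M$ be the set given by the lemma. For each $y\in M$, delete the spine arcs from $y$ to the bottom and buy $S_y$. The vertices of $M$ lie in distinct pieces, so the cost does not increase. Set aside these pieces and the exceptional ones. At most $5k$ pieces are now set aside, and the others are called *regular*.

We say that $y$ *offends* $v$ if $r_v(y)>r_v(M)$. A deep vertex of a regular piece offends voters of total weight at most

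$$6t\Pi/k.\tag{6}$$

**Step 5: A sample.** A piece *beats* a segment if it contains a vertex $z$ of the segment at which the time of the segment exceeds $\delta(z)$.

Draw $k$ regular pieces independently, with probabilities proportional to their prizes. If their total prize is zero, take the empty sample. Consider a segment which is beaten by regular pieces of total prize more than $t\Pi/k$. The probability that no sampled piece beats it is at most $e^{-t}$. Since there are fewer than $e^t$ segments, we can fix a sample with the following property.

(iii) *If no sampled piece beats a segment, then the regular pieces which beat it have total prize at most $t\Pi/k$.*

**Step 6: The separator.** Let $W$ be the union of the sampled pieces, and let their tops and deep vertices be the anchors. By (i), Lemma 3.3 applies with $\kappa=\max\{2\theta,1/5\}$. Since costs are integers, each route which it provides costs at most $8\theta$.

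Let $H$ consist of the tops and bottoms of the sampled pieces and one arbitrary vertex $h_0$. For $v\in V$ we build $Q_v$ as follows. Follow the fixed spanning tree from $v$ towards $h_0$. If this path avoids $W$, it is $Q_v$. Otherwise let $y$ be its first vertex in $W$. Take the part strictly before $y$ and add the segments which Lemma 3.3 gives for $y$. If the anchor in property 1 is a deep vertex $y'$, also add the continuation $S_{y'}$.

Thus $Q_v$ is connected, contains $v$ and meets $H$. It consists of at most one continuation and at most $2t+1$ further segments, which we call *ordinary*. No sampled piece beats an ordinary segment.

We use Lemma 3.2 with $\rho=2\sqrt k$ at most five times. Apply it to $U$ and to the set $U'$ of parents of bottoms. At most three remaining components $C$ contain more than $|U'|/4$ vertices of $U'$, and we apply it to $U'\cap C$ for each of them. The union $Y$ of these separators consists of
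$$s\le225\sqrt k$$
sets $Q_v$. Every component of $G-Y$ contains at most $|U|/2$ clients and at most $|U'|/4\le m$ vertices of $U'$.

Buy the routes of Lemma 3.3 for these $s$ sets. By (2) they cost at most

$$2ts\cdot8\theta\le3600\,t\sqrt k\,\theta\le k\theta/3.\tag{7}$$

A voter is *offended* if it is offended by a vertex whose continuation is used in one of the $s$ sets. We *discard* the following pieces:

- the pieces set aside and the sampled pieces;
- the pieces which beat an ordinary segment of $Y$;
- the pieces in which the parent of the bottom is offended.

All other pieces are *kept*. By (iii), (6) and (2), the discarded pieces and the offended voters together have prize at most

$$\frac{6k\Pi}{m}+s(2t+1)\frac{t\Pi}{k}+s\,\frac{6t\Pi}{k}\le\frac{\eta\Pi}{2}+\frac{2025\,t^2\,\Pi}{\sqrt k}\le\eta\Pi.\tag{8}$$

**Step 7: The split.** A vertex which is not a root is a *portal* if it is a boundary vertex or the first vertex of a path bought so far. No portal lies in a kept piece or in a piece of $J'$. A piece containing $y\in M$ contains no portal other than $y$, because it is neither sampled nor the helper of a piece in $J'$.

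Each portal $z$ gets a *link*, which is a canonical path ending in $z$.

- If $z$ is the bottom of a piece in $J'$, the link is the bought bypass.
- If $z$ is the bottom of a piece containing $y\in M$, the link is $S_y$.
- Otherwise the parent arc of $z$ has not been deleted. We delete it and buy a canonical replacement, which is the link.

In every case the link starts at a vertex $u\ne z$ of $T$, and its length is at most $\delta(z)-\delta(u)$. In particular $\delta(u)<\delta(z)$. We introduce the source $(z,\delta(z))$ and the deadline $(u,\delta(u))$. The deadline is local if $u$ lies in a kept piece and outside $Y$; in this case $u\in U'$. Otherwise it is central. Let $A_0$ be the union of all bought paths.

There are at most $4m+3k+2ts$ portals and at most $4m+3k+4ts\le5m$ bought paths. The set $Y$ consists of at most $s(2t+2)\le k$ segments. So we have defined a split. Let $T^-$ be the set of arcs of $T$ which were not deleted. By (5) and (7),

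$$c(A_0)+c(T^-)\le c(F).\tag{9}$$

**Step 8: Proof of (a).** We show by induction on $\delta(z)$ that $F'$ reaches each portal $z$ from the old sources by time $\delta(z)$. Let the link of $z$ start at $u$. Some $F_j'$ meets the deadline $(u,\delta(u))$, from a source with time at most $\delta(u)<\delta(z)$. This source is old, or it is reached in time by the induction hypothesis. Appending the link proves the claim.

Consequently the new sources do not change any arrival time in $F'$. Since the client sets of the $I_j$ partition $U$, the bound on the prize follows. Every vertex $u$ with an old deadline is a root or a portal, so it is reached by time $\delta(u)$. Hence $F'$ is feasible.

**Step 9: Proof of (b).** Every $F_j$ contains $A_0$. The subinstance of a component $C$ also receives the arcs of $T^-$ whose head lies both in $C$ and in a kept piece. The central subinstance also receives the arcs of $T^-$ whose head lies in a discarded piece. No arc of $T^-$ is assigned twice, so (9) gives the bound on the cost.

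Call a vertex $v$ of $T$ *free* if $A_0$ reaches it by time $\delta(v)$ from the old and new sources. All boundary vertices and portals are free.

Let $v$ be a vertex of a kept piece $X$ which is not offended. We claim that on the path from the top of $X$ to $v$, no vertex of $Y$ comes after the last free vertex. Let $z\in Y$ lie on the stem of $v$. There are two cases.

1. The vertex $z$ lies on an ordinary segment of $Y$. Since $X$ does not beat this segment, its time at $z$ is finite and at most $\delta(z)$. By property 3 of Lemma 3.3, $z$ is free.
2. The vertex $z$ lies on a continuation $S_y$ used in $Y$. Then $y$ lies in a sampled piece, so $y\notin X$. Since $v$ is not offended, $r_v(M)\ge r_v(y)$. Hence some $S_{y'}$ with $y'\in M$ meets the stem at or after $z$. By (ii), this common vertex is free.

This proves the claim. So either $v$ is free, or the part of its stem after the last free vertex lies in the component of $G-Y$ which contains $v$. In the second case the parent arcs of this part belong to the set $F_j$ of that component. In both cases $v$ is reached by time $\delta(v)$ in its subinstance, and $v$ is free if $v\in Y$.

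The parent of the bottom of a kept piece is not offended. Therefore all deadlines in kept pieces are met. Moreover, all clients outside the discarded pieces which are not offended keep their prize. By (8) the total prize is at least $(1-\eta)\Pi$.

Every remaining deadline $(u,\delta(u))$ is central. Either $u$ is a boundary vertex or a portal, and hence free, or $u$ lies in a discarded piece $X\notin J'$ and is the parent of a portal with a link of the third kind. If $X$ contains some $y\in M$, then this portal is $y$. Hence the only deleted arcs between the top of $X$ and $u$ are parent arcs of portals. The central set therefore reaches $u$ by time $\delta(u)$ from the last root or portal above $u$. □

## 4 A Quasi-Polynomial Algorithm

The sample, the fixed point and the forest $T$ occur only in the analysis. The algorithm tries all splits.

We first round the prizes of the given BAP instance. Let $g^*$ be the largest prize which a single client can obtain within the budget. It can be read off from the canonical paths, and it is a lower bound on the optimum. We may assume $g^*>0$. Replace $g_v(\tau)$ by
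$$\left\lfloor\frac{2n}{\varepsilon g^*}\min\{g_v(\tau),g^*\}\right\rfloor .$$
After scaling back, every solution within the budget loses at most $\varepsilon g^*/2$. All total prizes are now integers not exceeding $2n^2/\varepsilon$. Put $\eta=\varepsilon/(2\lceil\log_2n\rceil)$.

**Algorithm 1** Computes a list of feasible arc sets for an instance $I$

```
if I has at most one client then
    C ⇐ all unions of at most 10m+2 canonical paths
else
    C ⇐ ∅
    for every split of I do
        compute the lists of all subinstances recursively
        for every possible total prize q do
            choose one set from each list such that the prizes
              sum to q and the sum of the costs c' is minimum
            if this is possible, add the union of A_0 and
              the chosen sets to C
        end for
    end for
end if
return, for each prize value, a cheapest feasible member of C
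  with this prize (if there is one)
```

The choice in the inner loop is made by the usual knapsack recursion over the subinstances.

**Lemma 4.1.** *Let $I$ have at most $2^d$ clients. Let it have at most $m$ deadlines, or at most $5m$ if there is at most one client. Then for every feasible $F$ the returned list contains a set $F'$ with $c(F')\le c(F)$ and $\pi(F')\ge(1-\eta)^d\pi(F)$.*

*Proof.* Suppose that there is at most one client. In the forest $T$ of $F$, consider the paths to the deadline vertices and to the client, if it belongs to $T$. Cut their union at these vertices and at the branching vertices. This gives at most $2(5m+1)$ arc-disjoint paths. Replacing each by a canonical path increases neither the cost nor the relevant arrival times.

Otherwise take the split and the sets $F_j$ of Proposition 3.6. Every subinstance satisfies the hypothesis with $d-1$. By induction its list contains a set of cost at most $c'(F_j)$ and prize at least $(1-\eta)^{d-1}\pi_j(F_j)$. Let $q$ be the sum of these prizes. By (b), we have $q\ge(1-\eta)^d\pi(F)$, and the union formed for this split and this $q$ costs at most $c(F)$. By (a), it is feasible and has prize at least $q$. □

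We run Algorithm 1 without deadlines and output a set of largest prize among those of cost at most $B$. By Lemma 4.1 and the rounding, its original prize is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$ times the optimum.

An instance has $(n\Lambda)^{\mathcal O(m)}$ splits with at most $n+1$ subinstances each. The base case examines $(n\Lambda)^{\mathcal O(m)}$ sets. The recursion has depth at most $\lceil\log_2n\rceil$, and (2) gives $m=\mathcal O(\varepsilon^{-3}\log^7(n\Lambda))$. We have thus proved:

**Theorem 4.2.** *For every $0<\varepsilon<1$, BAP on planar digraphs has a deterministic $(1-\varepsilon)$-approximation algorithm which respects the budget. Its running time is $2^{\mathcal O(\varepsilon^{-3}\log^9(n\Lambda))}$ times a polynomial in the input size.*

Together with Lemma 2.2 this yields the main result.

**Theorem 4.3.** *Consider the reverse $p$-median problem in model (I) or (R) on a planar graph with nonnegative weights, integer lengths at most $L$ and integer bounds. For every $0<\varepsilon<1$, a solution $x$ with*
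$$\sum_{e\in E}f_e(x_e)\le B\qquad\text{and}\qquad\Delta(x)\ge(1-\varepsilon)\Delta^*$$
*can be computed deterministically in time $2^{\mathcal O(\varepsilon^{-3}\log^9(nL))}$ times a polynomial in the input size.*

Theorem 4.2 also covers the following problems. The second includes the changes of vertex weights suggested in [6].

**Corollary 4.4.** *For fixed $\varepsilon>0$, each of the following problems has a quasi-polynomial $(1-\varepsilon)$-approximation which respects the budget.*

1. *In a planar digraph with arbitrary nonnegative arc costs and vertex prizes, find an arborescence with a given root, cost at most $B$ and maximum prize.*
2. *In model (I) on a planar graph with polynomially bounded lengths, maximize the improvement when the budget may also be spent on opening facilities at given prices and on lowering each $w_v$ by an integer at a linear price. The latter amount is limited by a given integer $b_v\le w_v$.*

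*Proof.* For the first problem use unit lengths, $\Lambda=n$, and prize functions which are constant up to $\Lambda$.

For the second we extend the construction of Lemma 2.2, with $n$ denoting the new number of vertices. All new arcs represent length zero. A possible facility at $v$ becomes an arc into $v$ from a new source with time 0, whose cost is the opening price.

Write $b_v$ as a sum of $\mathcal O(\log(b_v+1))$ positive integers whose subset sums are exactly $0,\dots,b_v$. Each summand becomes a new client with this weight and initial distance $d_0(v)$, and $v$ keeps the weight $w_v-b_v$. The new client is entered by an arc of cost zero from $v$, and by an arc from a new source with time 0 whose cost is the price of removing the summand. Removing weight has the same effect on $\Phi$ as giving it distance zero. The digraph remains planar and has polynomial size. □

## 5 Conclusion

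On planar graphs with polynomially bounded integer lengths and bounds, almost all of the best possible improvement of given median locations can be achieved within the budget in quasi-polynomial time. This holds in both cost models and for any number of facilities. By Proposition 2.1, under standard complexity assumptions no such scheme exists for the objective value itself, for unrestricted binary lengths, or for general graphs.

The algorithm is not practical, and we do not know whether its running time can be made polynomial for fixed $\varepsilon$. Since planarity enters only through Lemma 3.2, it is natural to look for such a lemma in further graph classes. Negative vertex weights are not covered, because the proof requires that an earlier arrival never lowers the prize.
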